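# Tight Programs and the Nondeterministic Communication Complexity of Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the cost of expressing reachability by a tight logic program. The condition that each of $n$ blocks rests, directly or indirectly, on the table has a recursive description of treewidth at most $n$. We prove that every tight program describing it has treewidth $\Omega(n\log n)$, whatever auxiliary atoms it uses. The same holds for sets of clauses, and level numbers attain this bound. The result rests on a theorem about matchings: for large $n$, if $A$ and $B$ are sets of perfect matchings of $K_{n,n}$, and every member of $A$ forms a Hamiltonian cycle with every member of $B$, then $|A||B|\le n^{17n/9}$. It follows that the nondeterministic communication complexity of graph connectivity is $\Theta(n\log n)$. The previous lower bound, due to Raz and Spieker, was $\Omega(n\log\log n)$.

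## 1 Introduction

This paper concerns the price of replacing answer sets by the models of a completion (Clark 1978). Fages (1994) proved that the two coincide for tight programs. Erdem and Lifschitz (2003) extended his theorem to programs with nested expressions, and showed how to apply it when a program defines a transitive closure. Their example is the blocks world, where transitive closure serves to say that no block floats in the air.

That condition has a short recursive description. With $0$ standing for the table, we can write

$$
\begin{array}{l}
\mathit{sup}(b)\leftarrow \mathit{on}(b,0)\\
\mathit{sup}(b)\leftarrow \mathit{on}(b,b'),\ \mathit{sup}(b')\\
\leftarrow \mathit{not}\ \mathit{sup}(b).
\end{array}\tag{1}
$$

For $n$ blocks, these rules use $n$ auxiliary atoms. But they are not tight, and their completion allows a ring of blocks to hold itself up. The program of Erdem and Lifschitz avoids this with about $n^2$ auxiliary atoms. Writing the level of every block in binary, as in the translation of Janhunen (2006), takes about $n\log n$.

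Can the factor $\log n$ be saved? We show that it cannot, in the following sense. Divide any tight description of the condition into two parts, each containing at least a third of the atoms $\mathit{on}(b,l)$. Then the parts share $\Omega(n\log n)$ atoms. In particular, the treewidth of the description is $\Omega(n\log n)$, although the treewidth of (1) is at most $n$. The size of the description is not restricted, and no conjecture from complexity theory is used.

This result bears on two lines of research.

The first is the translation of logic programs into propositional logic. Lifschitz and Razborov (2006) showed, under a complexity conjecture, that translations without new atoms cannot have polynomial size. With new atoms, Hecher (2022) translates programs of treewidth $k$ into formulas of treewidth $O(k\log k)$, and proves a matching lower bound under the exponential time hypothesis. His bound applies even to translations that preserve only consistency, but his hard programs have rules with more than one recursive atom in the body. Plain connectivity could have been cheaper, because problems such as Hamiltonicity can be solved in time single-exponential in the treewidth (Bodlaender et al. 2015). We show that, for translations preserving solutions, the simplest recursion already incurs the full cost.

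The second is communication complexity. Suppose that the edges of a graph on $n$ vertices are divided between two players. Deciding deterministically whether the graph is connected takes $\Theta(n\log n)$ bits (Hajnal et al. 1988). How long must a *certificate* of connectivity be, if each player checks it separately? Raz and Spieker (1995) proved the lower bound $\Omega(n\log\log n)$, already for the case when each player holds a perfect matching. To our knowledge this bound has not been improved; it is the one used by Kluk and Nederlof (2025) in their lower bounds for dynamic programming. We prove that the answer is $\Theta(n\log n)$.

Section 2 reviews tight programs, and Section 3 defines the task that our programs perform. The lower bound for programs is stated in Section 4. The combinatorial theorem behind it, with its consequences for communication, is stated in Section 5. Section 6 applies the results to sets of clauses. Proofs are collected in Section 7.

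## 2 Programs, Completion and Tightness

The material in this section is from (Erdem and Lifschitz 2003). Our programs are finite and contain no classical negation. Logarithms are binary.

*Formulas* are formed from atoms, $\top$ and $\bot$ by negation as failure ($\mathit{not}$), conjunction (comma) and disjunction (semicolon). Satisfaction of a formula by a set of atoms is understood classically. A *program* is a set of rules $\mathit{Head}\leftarrow\mathit{Body}$, where the head is an atom or $\bot$ and the body is a formula. A rule with the head $\bot$ is a *constraint*. The *choice rule* for an atom $p$ is $p\leftarrow\mathit{not}\ \mathit{not}\ p$.

A set $X$ of atoms is *closed* under a program $\Pi$ if it contains the head of every rule whose body it satisfies. A rule *supports* its head in $X$ if $X$ satisfies its body, and $X$ is *supported* by $\Pi$ if each of its elements is supported by some rule. The models of the completion of $\Pi$ are exactly the closed and supported sets.

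The *reduct* $\Pi^X$ results from replacing each outermost subformula $\mathit{not}\ F$ by its truth value in $X$. The set $X$ is an *answer set* for $\Pi$ if it is a minimal set closed under $\Pi^X$.

For $p,q\in X$, we call $p$ a *parent* of $q$ if $p$ occurs, outside the scope of $\mathit{not}$, in the body of a rule that supports $q$ in $X$. The program is *tight on* $X$ if this relation has no cycles. It is *absolutely tight* if there are no cycles even when all atoms and all rules are taken into account. We use the following fact (Erdem and Lifschitz 2003, Corollaries 1 and 2).

**Fact.** *Every answer set for $\Pi$ is a model of its completion. If $X$ is a model of the completion and $\Pi$ is tight on $X$, then $X$ is an answer set for $\Pi$.*

## 3 Towers

An *arc* over a finite set $C$ is an ordered pair of distinct elements. A *cover* is a set of arcs in which exactly one arc enters, and exactly one arc leaves, each element of $C$. Thus a cover is a union of disjoint cycles. It is a *tour* if it is a single cycle.

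Let $C=\{0,\dots,n\}$, where $0$ is the table and the other elements are blocks. The *input atoms* are the $n^2$ atoms $\mathit{on}(b,l)$ such that $b$ is a block and $l\ne b$. Other atoms are *auxiliary*. The *input part* of a set of atoms consists of the input atoms that belong to it.

The *configuration* of a cover $T$ is the set
$$\{\mathit{on}(b,l):\ (b,l)\in T,\ b\neq0\}.$$
A cover is determined by its configuration. The configuration of a tour is called a *tower*; it places all blocks in one stack on the table. Any other configuration includes a floating ring.

A program *recognizes towers* if, for every configuration $D$, the program has an answer set with the input part $D$ iff $D$ is a tower. It is *tight on configurations* if it is tight on every model of its completion whose input part is a configuration. Both conditions ignore sets of input atoms that are not configurations. Every absolutely tight program satisfies the second.

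In the three examples below, choice rules for the input atoms are included without mention.

Program $\mathit{Rec}_n$ consists of rules (1). It recognizes towers, but it is not tight on configurations. For $n=3$, its completion has the model
$$\{\mathit{on}(1,0),\ \mathit{on}(2,3),\ \mathit{on}(3,2),\ \mathit{sup}(1),\ \mathit{sup}(2),\ \mathit{sup}(3)\}.$$

The second example is taken from Section 9 of (Erdem and Lifschitz 2003), with time omitted:

$$
\begin{array}{l}
\mathit{above}(b,l)\leftarrow \mathit{on}(b,l)\\
\mathit{above}(b,l)\leftarrow \mathit{on}(b,b'),\ \mathit{above}(b',l)\\
\leftarrow \mathit{above}(b,b)\\
\leftarrow \mathit{not}\ \mathit{above}(b,0).
\end{array}\tag{2}
$$

This program recognizes towers. It is tight on every set closed under it, because the relation $\mathit{on}$ is acyclic in such a set.

Program $\mathit{Lev}_n$ has $\lceil\log n\rceil$ auxiliary atoms for each block, all with choice rules. They represent a number, the level of the block. Let $\mathit{Less}(b',b)$ be a formula expressing that $b'$ has a lower level than $b$. For each block $b$, the program contains the constraint $\leftarrow\mathit{not}\ G_b$, where $G_b$ is the disjunction of $\mathit{on}(b,0)$ and the conjunctions $(\mathit{on}(b,b'),\mathit{Less}(b',b))$ for all blocks $b'\neq b$. This program is absolutely tight.

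**Proposition 1.** *The answer sets for $\mathit{Rec}_n$ and the answer sets for $\mathit{Lev}_n$ have the same input parts: the sets in which a path leads from every block to the table.*

## 4 Separations and Treewidth

A *separation* of a program is a pair $(L,R)$ of sets of atoms such that, for each rule, its atoms all belong to $L$ or all belong to $R$. The *order* of the separation is $|L\cap R|$. It is *balanced* if each of $L$, $R$ contains at least a third of the input atoms.

**Theorem 1.** *For all sufficiently large $n$, if a program recognizes towers of $n$ blocks and is tight on configurations, then each of its balanced separations has order at least $(n\log n)/400$.*

The *graph* of a program has its atoms as vertices, and joins two atoms if they occur in the same rule. A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge is contained in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* of a program is the least $w$ such that its graph has a tree decomposition with bags of size at most $w+1$.

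For instance, the treewidth of $\mathit{Rec}_n$ is at most $n$: put one input atom and all auxiliary atoms into each bag. The treewidth of $\mathit{Lev}_n$ is less than $n\lceil\log n\rceil+n$: put the input atoms of one block and all auxiliary atoms into each bag.

We need a standard property of a graph of treewidth $w$ (Cygan et al. 2015, Chapter 7). For any set $S$ of vertices, the vertex set can be written as $L\cup R$ so that

- $|L\cap R|\le w+1$,
- no edge joins $L\setminus R$ to $R\setminus L$, and
- neither $L\setminus R$ nor $R\setminus L$ contains more than two thirds of $S$.

The atoms of a rule are pairwise adjacent. Taking $S$ to be the set of input atoms therefore gives a balanced separation, and we conclude:

**Corollary 1.** *Every program that recognizes towers of $n$ blocks and is tight on configurations has treewidth $\Omega(n\log n)$.*

In combination with Proposition 1, this determines the cost of making (1) tight:

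**Corollary 2.** *The least treewidth of an absolutely tight program whose answer sets have the same input parts as those of $\mathit{Rec}_n$ is $\Theta(n\log n)$.*

Call a program *blockwise* if, in each of its rules, all input atoms have the same first argument. The three programs in Section 3 are blockwise. For such a program, divide the blocks into two nearly equal groups. Let $L$ consist of the auxiliary atoms and the input atoms of the first group, and define $R$ similarly for the second. Then Theorem 1 gives:

**Corollary 3.** *Every blockwise program that recognizes towers of $n$ blocks and is tight on configurations has $\Omega(n\log n)$ auxiliary atoms.*

Program $\mathit{Lev}_n$ shows that this bound is optimal up to a constant factor. Some restriction on the rules is needed in Corollary 3, because without one we could exclude each unwanted configuration by its own constraint, using no auxiliary atoms.

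## 5 Cyclic Pairs

Let $U$ and $V$ be disjoint sets of $n$ elements each. Let $A$ be a set of bijections from $U$ to $V$, and $B$ a set of bijections from $V$ to $U$. We identify a bijection with its set of arcs. We say that $(A,B)$ is a *cyclic pair of order $n$* if $\sigma\cup\tau$ is a tour of $U\cup V$ for all $\sigma\in A$ and $\tau\in B$.

**Theorem 2.** *For all sufficiently large $n$, every cyclic pair $(A,B)$ of order $n$ satisfies $|A||B|\le n^{17n/9}$.*

The *nondeterministic communication complexity* of a relation is the logarithm of the least number of Cartesian products whose union is that relation (Kushilevitz and Nisan 1997). Each product consists of the inputs on which both players accept one certificate. There are $n!\,(n-1)!$ pairs $(\sigma,\tau)$ that form a tour, so Theorem 2 implies:

**Corollary 4.** *The nondeterministic communication complexity of the relation "$\sigma\cup\tau$ is a tour" is at least $\frac19n\log n-O(n)$.*

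It is at most $n\log n$, since $\sigma$ can serve as the certificate. This is the relation studied by Raz and Spieker (1995). They showed that its matrix has rank $2^{O(n)}$, so that neither rank nor fooling sets can give a superlinear bound.

A separation of a program may divide the arcs in an irregular way. The following consequence of Theorem 2 allows for this.

**Proposition 2.** *Let $N$ be sufficiently large, and let the arcs over an $N$-element set be partitioned into $E_1$ and $E_2$, each containing at least a quarter of them. Assign a label to every tour. Assume that, for any tours $T,T'$ with the same label, if*
$$(T\cap E_1)\cup(T'\cap E_2)\tag{3}$$
*is a cover then it is a tour. Then at least $N^{N/250}$ labels are used.*

To apply this to undirected graphs, give both orientations of an edge to the player who owns that edge. Label each tour by a certificate of the connectivity of its underlying graph. Both players accept the same certificate for the graph underlying (3), so that this graph is connected. We obtain the lower bound in the next statement; the upper bound comes from using a spanning tree as the certificate.

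**Corollary 5.** *Let the potential edges of a graph on $N$ vertices be divided between two players, each receiving at least a quarter. For every such division, the nondeterministic communication complexity of connectivity is $\Theta(N\log N)$.*

Here is the plan of the proof of Theorem 2. We first pass to a cyclic pair in which no set of arcs is unusually popular. Next we find a distribution of arcs such that many independent samples from it usually lie in one member of $A$, and another such distribution for $B$. These two distributions give substantial weight to short closed walks that alternate between $U$ and $V$. For each such walk, either its arcs leaving $U$ lie in no member of $A$, or its arcs leaving $V$ lie in no member of $B$. Our samples are far too sparse to contain a whole closed walk. But they are likely to contain *every second arc* of one, and that leads to a contradiction.

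The separate tools are known. Spread families are used as in (Alweiss et al. 2021) and, for permutations, (Kupavskii and Zakharov 2024). The conditioning in Lemma 2 is the entropy argument known as pinning or correlation rounding (Montanari 2008; Raghavendra and Tan 2012). Lemma 3 uses the Fejér kernel in the way customary for power sums (Montgomery 1994). Lemma 4 is an elementary relative of the spread lemma, proved by the second moment method; compare (Mossel et al. 2022).

## 6 Example: Hamiltonian Cycles and Connected Graphs

A translation into propositional logic need not be a completion. But any finite set $\Gamma$ of clauses can be turned into an absolutely tight program, by writing a choice rule for each atom and a constraint for each clause. The answer sets for this program are the models of $\Gamma$. Its graph is the usual primal graph of $\Gamma$, and by the treewidth of $\Gamma$ we mean the treewidth of that graph.

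**Corollary 6.** *Let $\Gamma$ be a finite set of clauses satisfying one of the following conditions:*

(i) *its atoms include one for each arc over an $N$-element set, and its models, restricted to these atoms, are exactly the tours;*

(ii) *its atoms include one for each potential edge on $N$ vertices, and its models, restricted to these atoms, are exactly the connected graphs.*

*Then $\Gamma$ has treewidth $\Omega(N\log N)$.*

Indeed, take the vertices to be $0,\dots,n$. In case (i), treat the atoms for the arcs leaving $0$ as auxiliary and the other arc atoms as input atoms. The corresponding program recognizes towers, and Corollary 1 applies.

In case (ii), add the input atoms as new atoms. Add clauses saying that the edge $\{b,0\}$ is present iff $\mathit{on}(b,0)$ holds, and that the edge between blocks $b,b'$ is present iff $\mathit{on}(b,b')$ or $\mathit{on}(b',b)$ holds. Each of these definitions fits into one new bag of at most three atoms. The graph of a configuration is connected iff the configuration is a tower, so that Corollary 1 applies again.

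## 7 Proofs

**Proof of Proposition 1 (Section 3).** Take a set $X$ with the input part $D$. In the reduct of $\mathit{Rec}_n$ relative to $X$, the choice rules derive exactly $D$. The first two rules of (1) then derive $\mathit{sup}(b)$ exactly when a path leads from $b$ to $0$ in $D$. The constraints require this for all blocks.

The answer sets for $\mathit{Lev}_n$ are the sets of its atoms that satisfy all formulas $G_b$. In such a set, we reach the table from any block by moving to blocks of lower and lower levels. Conversely, if a path leads from each block to the table, then the formulas $G_b$ can be satisfied by taking the level of $b$ to be its distance to the table minus one. ∎

For $n\ge1$, let $g(n)$ be the maximum of $|A||B|$ over the cyclic pairs of order $n$, so that $1\le g(n)\le n^{2n}$. Let $g(0)=1$. For a set $F$ of arcs, $A_F$ stands for the set of members of $A$ that contain $F$. A nonempty set $A$ is *$\rho$-spread* if $|A_F|\le\rho^{|F|}|A|$ for all $F$.

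**Lemma 1.** *For any cyclic pair $(A,B)$ of order $n$ and any set $F$ of $j\le n$ arcs,*
$$|A_F||B|\le n^j\,g(n-j).$$

**Proof.** By induction on $j$. The assertion is clear if $j=0$, if $n=1$, or if $A_F$ is empty. Otherwise take $(u,v)\in F$, and let $A'$ be obtained by removing this arc from every member of $A_F$.

Take any $\tau\in B$, and let $v'=\tau^{-1}(u)$. We have $v'\ne v$, because otherwise $\tau$ would form a cycle of length 2 with any member of $A_F$. Replace the arcs $(v',u)$ and $(v,\tau(v))$ of $\tau$ by $(v',\tau(v))$. The result $\tau'$ is a bijection from $V\setminus\{v\}$ to $U\setminus\{u\}$. Since $\tau$ is determined by $\tau'$ and $v'$, the set $B'$ of all results has at least $|B|/n$ elements.

The effect of these operations on a tour is to replace its path $v',u,v,\tau(v)$ by a single arc. Hence $(A',B')$ is a cyclic pair of order $n-1$. All members of $A'$ contain the other $j-1$ arcs of $F$. By the induction hypothesis,
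$$|A_F||B|\le n\,|A'||B'|\le n\,(n-1)^{j-1}g(n-j).\qquad∎$$

A matrix is *doubly stochastic* if it is nonnegative and all its row and column sums equal 1. If $P$ is such a matrix, indexed by $U\times V$, then $P/n$ is a probability distribution on arcs.

**Lemma 2.** *Let $A$ be a $\rho$-spread set of bijections from $U$ to $V$, where $n\ge2$, and let $t$ be a positive integer. There is a doubly stochastic matrix $P$ such that*

(a) *if $t$ arcs are drawn independently from $P/n$ then, with probability at least $3/4$, some member of $A$ contains all of them;*

(b) *the sum of the entries of $P$ that exceed $3\rho$ is at most $20t^2\log^2n$.*

**Proof.** Choose $\sigma\in A$ and $u_1,u_2,\ldots\in U$ uniformly and independently. Let $e_i=(u_i,\sigma(u_i))$, and consider the conditional entropies
$$\eta_i=\mathrm H(e_{i+1}\mid e_1,\dots,e_i)\qquad(i\ge0).$$
They lie between $\log n$ and $2\log n$. They are nonincreasing, because the joint distribution of the $e_i$ is invariant under reordering. Let $q=\lceil8t\log n\rceil$. One of the numbers $i=0,t,\dots,(q-1)t$ satisfies
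$$\eta_i-\eta_{i+t}\le\frac{\log n}{q}\le\frac1{8t}.$$
Fix this $i$, and note that $i\le8t^2\log n$.

For a value $z$ of $(e_1,\dots,e_i)$, let $A_z$ be the set of members of $A$ containing these arcs. Given $z$, the bijection $\sigma$ is uniform on $A_z$. Let $P_z(u,v)$ be the fraction of the members of $A_z$ that contain $(u,v)$. This matrix is doubly stochastic, and given $z$ each later arc has the distribution $\nu_z=P_z/n$.

Let $\mu_z$ be the distribution of $(e_{i+1},\dots,e_{i+t})$ given $z$, and let $\delta_z\ge0$ be its relative entropy with respect to the product distribution $\nu_z^t$. This is the sum of the entropies of the $t$ coordinates minus their joint entropy. By the chain rule, the expectation of $\delta_z$ is
$$t\eta_i-(\eta_i+\dots+\eta_{i+t-1})\le t(\eta_i-\eta_{i+t})\le\tfrac18 .$$
Thus $\delta_z>1/4$ has probability at most $1/2$. For fixed $u_1,\dots,u_i$ there are at most $n^i$ values of $z$, each taken with probability $|A_z|/|A|$. Thus $|A_z|<|A|/(4n^i)$ has probability at most $1/4$. Choose $z$ for which neither event occurs, and let $P=P_z$.

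To prove (a), let $S$ be the support of $\mu_z$. Each tuple in $S$ is contained in a member of $A$. By Jensen's inequality,
$$-\delta_z=\sum_{x\in S}\mu_z(x)\log\frac{\nu_z^t(x)}{\mu_z(x)}\le\log\nu_z^t(S).$$
Hence $\nu_z^t(S)\ge2^{-1/4}>3/4$.

To prove (b), let
$$d=\log(|A|/|A_z|)\le2+i\log n\le10t^2\log^2n.$$
Let $Z$ be the set of arcs whose entries in $P$ exceed $3\rho$, and let $h$ be the sum of these entries. Then $\rho|Z|\le h/3$, and $h$ is the average of $|\sigma\cap Z|$ over $A_z$. By convexity, and because $A$ is $\rho$-spread,

$$
2^h\le\frac1{|A_z|}\sum_{\sigma\in A_z}2^{|\sigma\cap Z|}
\le 2^d\sum_{F\subseteq Z}\frac{|A_F|}{|A|}
\le2^d(1+\rho)^{|Z|}\le2^d\exp(h/3)\le2^{d+h/2}.
$$

Therefore $h\le2d$. ∎

In the next two proofs involving matrices we use a simple observation. If all entries of a nonnegative matrix are at most $c$, and it is multiplied on the right by a nonnegative matrix with column sums at most 1, then all entries of the product are at most $c$.

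**Lemma 3.** *Let $\lambda$ be a positive integer, and let $P_0$, $Q_0$ be nonnegative matrices indexed by $U\times V$ and $V\times U$. Assume that in each of them all entries are at most $\lambda/n$, all row and column sums are at most 1, and the sum of all entries is at least $n-h$. If $4000\lambda^2h\le n$, then*
$$\operatorname{tr}\,(P_0Q_0)^k\ge1/4$$
*for some $k$ with $2\le k\le81\lambda$.*

**Proof.** We first make the matrices doubly stochastic. Let $1-a(u)$ and $1-b(v)$ be the row and column sums of $P_0$, and let $h'=\sum_ua(u)=\sum_vb(v)\le h$. Define
$$P_1(u,v)=\frac{P_0(u,v)+(a(u)+b(v))/n}{1+h'/n}.$$
This matrix is doubly stochastic, and its entries are at most $3\lambda/n$. It is the sum of two nonnegative matrices: a main part, bounded entrywise by $P_0$, and a correction whose entries add up to at most $2h$. Define $Q_1$ from $Q_0$ in the same way.

The matrix $M=P_1Q_1$ is doubly stochastic, with entries at most $3\lambda/n$. Its complex eigenvalues $z_1,\dots,z_n$ lie in the closed unit disc, and one of them is 1. By Schur's inequality,
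$$\sum_i|z_i|^2\le\sum_{u,u'}M(u,u')^2\le3\lambda.\tag{4}$$

Let $K=81\lambda$ and
$$f(z)=\sum_{k=2}^{K}\Bigl(1-\frac kK\Bigr)z^k .$$
For $|z|=1$ we have Fejér's identity
$$1+2\operatorname{Re}\sum_{k=1}^{K}\Bigl(1-\frac kK\Bigr)z^k=\frac1K\,\bigl|1+z+\dots+z^{K-1}\bigr|^2.$$
The left-hand side is harmonic, so it is nonnegative throughout the disc. Removing the term with $k=1$, we see that $\operatorname{Re}f(z)\ge-3/2$ in the disc. Also, $|f(z)|\le2|z|^2$ when $|z|\le1/2$. Together these bounds give
$$\operatorname{Re}f(z)\ge-6|z|^2\qquad(|z|\le1).\tag{5}$$
Furthermore, $f(1)=(K-1)(K-2)/(2K)\ge(K-3)/2\ge36\lambda$. By (4) and (5),
$$\sum_{k=2}^{K}\Bigl(1-\frac kK\Bigr)\operatorname{tr}M^k=\sum_i\operatorname{Re}f(z_i)\ge f(1)-18\lambda\ge\frac{f(1)}2 .$$
The coefficients on the left are nonnegative and add up to $f(1)$. Hence $\operatorname{tr}M^k\ge1/2$ for some $k$ with $2\le k\le K$.

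Now split each of the $2k$ factors of $(P_1Q_1)^k$ into its main part and its correction. The product of the main parts has trace at most $\operatorname{tr}(P_0Q_0)^k$. The terms with a correction in one given position contribute at most $2h\cdot3\lambda/n$ in total, because the product of the other $2k-1$ full factors, taken in cyclic order, has entries at most $3\lambda/n$. All terms are nonnegative, so that
$$\operatorname{tr}(P_0Q_0)^k\ge\frac12-\frac{12k\lambda h}{n}\ge\frac12-\frac{972\lambda^2h}{n}\ge\frac14.\qquad∎$$

**Lemma 4.** *Let $\nu$ be a distribution on a finite set $E$, let $k,\lambda$ be positive integers, and let $\varphi$ be a nonnegative function on $E^k$ whose expectation $\theta$ under $\nu^k$ is at least $1/8$. For $J\subseteq\{1,\dots,k\}$, let $\varphi_J$ be obtained from $\varphi$ by averaging over the coordinates outside $J$ according to $\nu$. Assume that $\varphi_J\le\lambda^{|J|}$ everywhere, for each nonempty $J$. Then, with probability at least $1/2$, a list of $16k^2\lambda$ independent samples from $\nu$ contains all members of some tuple on which $\varphi$ is positive.*

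**Proof.** Let $s=16k\lambda$, and arrange the samples as $x_{i,j}$ ($1\le i\le k$, $1\le j\le s$). Let $W$ be the average of $\varphi(x_{1,j_1},\dots,x_{k,j_k})$ over all index tuples $(j_1,\dots,j_k)$. Then $\mathrm EW=\theta$.

Two random index tuples agree exactly in the positions from $J$ with probability at most $s^{-|J|}$. For two such tuples, the expected product of the two values of $\varphi$ is $\mathrm E\varphi_J^2$. This is $\theta^2$ if $J$ is empty, and at most $\lambda^{|J|}\theta$ otherwise. Consequently,
$$\mathrm EW^2\le\theta^2+\theta\bigl((1+\lambda/s)^k-1\bigr)\le\theta^2+\theta\bigl(\exp(1/16)-1\bigr)\le2\theta^2 .$$
By the Cauchy–Schwarz inequality, $W>0$ with probability at least $(\mathrm EW)^2/\mathrm EW^2\ge1/2$. ∎

**Lemma 5.** *For all sufficiently large $n$, there is no cyclic pair $(A,B)$ of order $n$ in which both sets are $n^{-8/9}$-spread.*

**Proof.** Assume that $(A,B)$ is such a pair. Let
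$$\lambda=\lceil3n^{1/9}\rceil,\qquad t=16(81\lambda)^2\lambda,\qquad h=20t^2\log^2n .$$
Then $\lambda^2h=O(n^{8/9}\log^2n)$. For large $n$, therefore, $4000\lambda^2h\le n$ and $81\lambda<n$.

Apply Lemma 2 to $A$ and to $B$, and call the resulting matrices $P$ and $Q$. Let $P_0$ and $Q_0$ be obtained from them by replacing all entries greater than $\lambda/n$ with 0. By Lemma 2(b), these matrices satisfy the conditions of Lemma 3. Take $k$ as in that lemma.

By a *walk* we mean a sequence $u_1,v_1,\dots,u_k,v_k$ with $u_i\in U$ and $v_i\in V$. Repetitions are allowed, and $u_{k+1}$ stands for $u_1$. The *weight* of the walk is
$$\prod_{i=1}^kP_0(u_i,v_i)\,Q_0(v_i,u_{i+1}).$$
The total weight of all walks is $\operatorname{tr}(P_0Q_0)^k\ge1/4$.

Call a walk *$A$-bad* if no member of $A$ contains all arcs $(u_i,v_i)$, and *$B$-bad* if no member of $B$ contains all arcs $(v_i,u_{i+1})$. Every walk is bad in at least one of these ways, because a tour of $2n$ vertices has no closed walk of length $2k<2n$. By symmetry, we may assume that the $A$-bad walks have total weight at least $1/8$.

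We will apply Lemma 4 to $E=U\times V$ and $\nu=P/n$. Identify a walk with the tuple of arcs $x=((u_1,v_1),\dots,(u_k,v_k))$. Define
$$\varphi(x)=\prod_{i=1}^k n\,Q_0(v_i,u_{i+1})$$
if $x$ is $A$-bad and all $P_0(u_i,v_i)$ are positive, and $\varphi(x)=0$ otherwise. For every $A$-bad walk $x$, the product $\nu^k(x)\varphi(x)$ is its weight. Hence the expectation of $\varphi$ is at least $1/8$.

Take a nonempty $J$. For $i\in J$, let $i^+$ be the next element of $J$ in cyclic order, and let $d_i$ be the number of indices passed strictly between $i$ and $i^+$. (If $J=\{i\}$ then $i^+=i$ and $d_i=k-1$.) Dropping the requirement that $x$ be $A$-bad can only increase $\varphi$. After that, averaging over a coordinate $j\notin J$ amounts to summing over $u_j,v_j$ with the factor $P_0(u_j,v_j)/n$. Therefore
$$\varphi_J\le n^{|J|}\prod_{i\in J}\bigl(Q_0(P_0Q_0)^{d_i}\bigr)(v_i,u_{i^+})\le n^{|J|}\Bigl(\frac\lambda n\Bigr)^{|J|}=\lambda^{|J|}.$$

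Since $t\ge16k^2\lambda$, Lemma 4 shows that, with probability at least $1/2$, a list of $t$ independent samples from $P/n$ includes all arcs $(u_i,v_i)$ of some $A$-bad walk. No member of $A$ contains such a list. This contradicts Lemma 2(a). ∎

**Proof of Theorem 2 (Section 5).** Assume that $g(N)>\gamma^N$, where $\gamma=N^{17/9}$. Choose $n\in\{0,\dots,N\}$ for which $g(n)/\gamma^n$ is largest. This ratio exceeds 1, so that $n\ge1$ and $n^{2n}>\gamma^n$. Hence $n>N^{17/18}$.

Take a cyclic pair $(A,B)$ of order $n$ with $|A||B|=g(n)$. By Lemma 1 and the choice of $n$, any set $F$ of $j\le n$ arcs satisfies
$$\frac{|A_F|}{|A|}\le\frac{n^jg(n-j)}{g(n)}\le\Bigl(\frac n\gamma\Bigr)^j\le n^{-8j/9}.$$
For larger $F$ the set $A_F$ is empty. Thus $A$ is $n^{-8/9}$-spread, and by symmetry so is $B$. For large $N$ this contradicts Lemma 5. ∎

**Proof of Proposition 2 (Section 5).** Call the arcs in $E_1$ red and the arcs in $E_2$ blue. Given a tour, partition the vertices into four sets:

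- $U$, the vertices entered by a blue arc and left by a red arc;
- $V$, the vertices entered by a red arc and left by a blue arc;
- $I_1$, the vertices with two red arcs;
- $I_2$, the vertices with two blue arcs.

This partition is the *type* of the tour. The sets $U$ and $V$ have the same size, which we denote by $r$.

We first check that $r$ is often large. Two independent random arcs have different colors with probability at least $3/8$, and they share a vertex with probability $O(1/N)$. So, for large $N$ and random distinct vertices $a,b,c,d$, the arcs $(a,b)$ and $(c,d)$ differ in color with probability at least $1/3$. When they do, one of them differs in color from $(b,c)$. It follows that two consecutive arcs of a random tour differ in color with probability at least $1/6$, and that the expectation of $r$ is at least $N/12$. Since $r\le N/2$, at least $1/12$ of all tours have $r\ge N/24$.

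Consider now the class of all tours with a given label and a given type, where $r\ge N/24$. For a tour $T$ in this class, its red arcs form $r$ disjoint paths from $U$ to $V$, whose inner vertices are the elements of $I_1$. The endpoints of these paths define a bijection $\sigma_T$ from $U$ to $V$. The blue arcs similarly define a bijection $\tau_T$ from $V$ to $U$.

For $T,T'$ in the class, set (3) is a cover, because the two tours have the same type. By assumption, it is a tour. Contracting its red and blue paths shows that $\sigma_T\cup\tau_{T'}$ is a tour of $U\cup V$. Hence the bijections $\sigma_T$ and the bijections $\tau_T$ form a cyclic pair of order $r$. By Theorem 2, there are at most $r^{17r/9}$ possibilities for $(\sigma_T,\tau_T)$.

The tour $T$ can be recovered from $\sigma_T\cup\tau_T$ by inserting the other $N-2r$ vertices in a fixed order, each into one of at most $N$ arcs. The size of the class is therefore at most
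$$r^{17r/9}N^{N-2r}\le N^{N-r/9}\le N^{N-N/216}.$$
There are at most $4^N$ types, and there are $(N-1)!\ge(N/e)^N/N$ tours. Consequently, the number of labels is at least
$$\frac{N^{N/216}}{12N(4e)^N},$$
which exceeds $N^{N/250}$ for large $N$. ∎

**Lemma 6.** *Let $(L,R)$ be a separation of a program. The models of its completion can be labeled with at most $3^{|L\cap R|}$ labels so that, whenever $X$ and $X'$ have the same label, some model of the completion agrees with $X$ on $L$ and with $X'$ on $R$.*

**Proof.** Call a rule *left* if all its atoms belong to $L$, and *right* otherwise. The atoms of a right rule belong to $R$. The label of a model $X$ records, for each atom in $L\cap R$, which of three cases holds: the atom is not in $X$; it is supported in $X$ by a left rule; it is supported in $X$ by right rules only.

Let $X$ and $X'$ have the same label, and let $Y=(X\cap L)\cup(X'\cap R)$. Since $X$ and $X'$ agree on $L\cap R$, the set $Y$ agrees with $X$ on $L$ and with $X'$ on $R$. It is therefore closed under both kinds of rules.

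Take $p\in Y$. If $p\notin R$ then a rule supporting $p$ in $X$ is left, and it supports $p$ in $Y$. If $p\notin L$ then a rule supporting $p$ in $X'$ is right, and it supports $p$ in $Y$. If $p\in L\cap R$ then, by the equality of the labels, either a left rule supports $p$ in $X$ or a right rule supports $p$ in $X'$. That rule supports $p$ in $Y$ as well. ∎

**Proof of Theorem 1 (Section 4).** Let $(L,R)$ be a balanced separation. Each input atom belongs to some tower, so it occurs in the program and belongs to $L\cup R$. By distributing the input atoms that lie in $L\cap R$, we can partition all input atoms into a subset of $L$ and a subset of $R$, each with at least $n^2/3$ elements. Let $E_1$ be the set of arcs $(b,l)$ such that $\mathit{on}(b,l)$ is in the first subset, and let $E_2$ consist of all other arcs over $\{0,\dots,n\}$. Each of these sets contains at least a quarter of the $n(n+1)$ arcs.

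For each tour $T$, choose an answer set $X_T$ whose input part is the configuration of $T$. This set is a model of the completion. Give $T$ the label of $X_T$ from Lemma 6.

Assume that $T$ and $T'$ have the same label and that (3) is a cover. By Lemma 6, the completion has a model $Y$ that agrees with $X_T$ on $L$ and with $X_{T'}$ on $R$. The input part of $Y$ is the configuration of (3). The program is tight on $Y$, so that $Y$ is an answer set by the Fact in Section 2. Since the program recognizes towers, (3) is a tour.

Proposition 2, with $N=n+1$, now gives $3^{|L\cap R|}\ge n^{n/250}$. Since $250\log3<400$, the order of the separation is at least $(n\log n)/400$. ∎

## 8 Conclusion

Under the answer set semantics, one atom per vertex is enough to pass information about reachability from one part of a program to another. Under the completion semantics, a logarithmic number of atoms per vertex is necessary and sufficient. The reason is that a certificate of connectivity for two players cannot be shorter than a spanning tree by more than a constant factor.

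Our constants are not sharp. In particular, we do not know whether the bound in Theorem 2 can be lowered to $n^{(1+o(1))n}$. The proof uses the fact that *every* union in a cyclic pair is a tour, and it does not settle the communication complexity of connectivity for randomized protocols with two-sided error. We also do not know whether Corollary 3 remains true if the blockwise condition is replaced by a polynomial bound on the size of the program.

## References

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194.

Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J. 2015. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* 243.

Clark, K. 1978. Negation as failure. In *Logic and Data Bases*. Plenum Press, 293–322.

Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. 2015. *Parameterized Algorithms*. Springer.

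Erdem, E. and Lifschitz, V. 2003. Tight logic programs. *Theory and Practice of Logic Programming* 3. arXiv:cs/0302038.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Journal of Methods of Logic in Computer Science* 1, 51–60.

Hajnal, A., Maass, W., and Turán, G. 1988. On the communication complexity of graph properties. In *Proc. STOC*.

Hecher, M. 2022. Treewidth-aware reductions of normal ASP to SAT – Is normal ASP harder than SAT after all? *Artificial Intelligence* 304. arXiv:2210.03553.

Janhunen, T. 2006. Some (in)translatability results for normal logic programs and propositional theories. *Journal of Applied Non-Classical Logics* 16.

Kluk, K. and Nederlof, J. 2025. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. Preprint.

Kupavskii, A. and Zakharov, D. 2024. Spread approximations for forbidden intersections problems. *Advances in Mathematics* 445.

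Kushilevitz, E. and Nisan, N. 1997. *Communication Complexity*. Cambridge University Press.

Lifschitz, V. and Razborov, A. 2006. Why are there so many loop formulas? *ACM Transactions on Computational Logic* 7.

Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Montgomery, H. L. 1994. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. 2022. A second moment proof of the spread lemma. Preprint.

Raghavendra, P. and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*.

Raz, R. and Spieker, B. 1995. On the "log rank"-conjecture in communication complexity. *Combinatorica* 15, 567–588.
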